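\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{rqm}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\tod}{\stackrel{\mathcal D}{\longrightarrow}}

\title{Two consecutive observations suffice: identification and limit laws for the
empirical characteristic function estimator of stable seasonal fractional ARIMA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Empirical Characteristic Function (ECF) method fits the law of a short block of
observations. Its theory usually assumes that this law identifies the model and that the
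dependence is weak. We remove both assumptions for seasonal fractional ARIMA processes with
symmetric $\alpha$-stable innovations, $1<\alpha<2$. If the non-seasonal memory parameter
$d$ is not zero, the law of two consecutive observations determines the whole process,
whatever the period and the ARMA orders, and the limiting Hessian of the criterion is
nonsingular. For purely seasonal memory of period $s$, blocks of $s+1$ observations suffice,
and shorter ones can fail. We then obtain strong consistency and a limit law for the ECF
estimator throughout the parameter space. There are three regimes. Under long memory the
limit is stable rather than normal. In the basic simulation design of Ndongo {\it et al.}
(2016), the exact rate is $n^{1/26}$.

\medskip\noindent{\it Keywords:} Seasonal fractional ARIMA, stable distributions, ECF
estimate, identification, spectral measure, Borel summation.
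\end{abstract}

\section{Introduction}
The stable seasonal fractional ARIMA (ARFISMA) model of Diongue {\it et al.} \cite{DDM}
describes series in which persistence and periodic behaviour occur together with infinite
variance. Its likelihood is intractable, but the characteristic function of a block of
observations is explicit. Ndongo {\it et al.} \cite{NDDS} therefore estimated all its
parameters at once by the ECF method of Knight and Yu \cite{KY}. Their Theorem 3.9 states
strong consistency and $\sqrt n$-asymptotic normality. It assumes that the block identifies
the parameter, that a martingale approximation condition holds, and that the moving average
coefficients and the weight satisfy several integrability conditions. These assumptions are
not checked for the model, and the block length is chosen by simulation.

The closest later result is that of Ljungdahl and Podolskij \cite[Theorem 2.7]{LP22}. They
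prove asymptotic normality of the block ECF estimator for stable moving averages whose kernel
is $O(j^{-\beta})$ with $\alpha\beta>2$, a condition which excludes positive memory
parameters. Identification and nonsingularity remain hypotheses, which they verify in
examples with few parameters. As they recall, a theorem of Kanter \cite{Kanter} recovers the
kernel, up to sign and translation, from \emph{all} finite-dimensional laws. It gives no block
length. For linear fractional stable motion, ECF estimators with normal or stable limits
were obtained by Mazur {\it et al.} \cite{MOP} and by Ljungdahl and Podolskij \cite{LP20}.
The change of regime at $\alpha\beta=2$ is known for functionals of non-seasonal linear
processes; see Hsing \cite{Hsing}, Surgailis \cite{Sur}, Liu {\it et al.} \cite{LXX} and
Xiong {\it et al.} \cite{XXY}.

Our aim is a theorem for the estimator of \cite{NDDS} in which identification and the limit
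theory are proved rather than assumed. The main step is to show that the law of $(X_0,X_1)$
determines the process whenever $d\ne0$, however many parameters there are and however long
the season is. This has no Gaussian counterpart, since a centred stationary Gaussian pair has
only two parameters. The difficulty is that the law gives the pairs of consecutive moving
average coefficients only as an unordered family, in which proportional pairs are merged. We
recover the sequence by summing its asymptotic expansion to a meromorphic function whose
residues are multiples of the coefficients. To our knowledge this identification result is new
even for the non-seasonal FARIMA$(p,d,q)$ model. For the limit laws we adapt the projection
method of \cite{Sur,LXX,XXY} to blocks and seasonal coefficients.

Section \ref{Sec.2} recalls the model. Section \ref{Sec.3} describes the ECF method and states
the two theorems. Section \ref{Sec.4} applies them to the simulation designs of \cite{NDDS},
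and Section \ref{Sec.5} contains closing remarks. The proofs are in the appendices.

\section{Model}\label{Sec.2}
\subsection{Stable distributions}
Let $(Z_t)_{t\in\Z}$ be independent copies of a variable $Z$ with
$\E e^{\ii uZ}=e^{-|u|^\alpha}$. For $1<\alpha<2$ we have \cite{ST}
\begin{equation}\label{tail}
\mathbb P(|Z|>x)\sim C_\alpha x^{-\alpha},\qquad
C_\alpha=\tfrac2\pi\Gamma(\alpha)\sin\tfrac{\pi\alpha}2 .
\end{equation}
The density $f$ of $Z$ is smooth and positive. As $|z|\to\infty$,
$\partial_z\log f=O(1/|z|)$ and $\partial_\alpha\log f=O(\log|z|)$, locally uniformly in
$\alpha$; see \cite{DuM} or \cite[(2.6), (2.8)]{ACD}. We write
$x^{\langle b\rangle}=|x|^b\operatorname{sign}x$. The letters $K$ and $\varepsilon$ denote
positive constants which may change from line to line.

\subsection{Stable ARFISMA model}
The process is $X_t=\sum_{j\ge0}c_jZ_{t-j}$, where
\begin{equation}\label{model}
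C(z)=\sum_{j\ge0}c_jz^j=\sigma\,(1-z)^{-d}(1-z^s)^{-D}\,
\frac{\theta(z)\Theta(z^s)}{\phi(z)\Phi(z^s)} .
\end{equation}
The real polynomials $\phi,\theta,\Phi,\Theta$ have degrees at most $p,q,P,Q$, constant term
one, and no zero in $|z|\le1$. Moreover
\begin{equation}\label{cond}
1<\alpha\le2,\qquad \sigma>0,\qquad |d+D|<1-1/\alpha,\qquad |D|<1-1/\alpha .
\end{equation}
The parameter is $\psi=(\alpha,\zeta)$, where $\zeta$ collects the unknown quantities in
\eqref{model}. The scale $\sigma$ may be estimated, or fixed at $1$ as in \cite{NDDS}. We
allow $s=1$, in which case $D=0$ and $\Phi=\Theta=1$ are fixed. We put $N=p+q+s(P+Q)$ and
$c_j=0$ for $j<0$. We call $\psi$ \emph{fractional} if $(d,D)\ne(0,0)$.

Let $\omega$ range over the $s$-th roots of unity. Set $d_1=d+D$ and $d_\omega=D$ for
$\omega\ne1$, so that $|d_\omega|<1/2$. For small $y>0$,
\[
C(\omega e^{-y})=\sum_{k\ge0}b_{\omega,k}\,y^{k-d_\omega},\qquad b_{\omega,0}\ne0 .
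\]
Define the formal series
\[
f_\omega(t)=\sum_{k\ge0}\frac{b_{\omega,k}}{\Gamma(d_\omega-k)}\,t^{d_\omega-k-1},
\qquad F_a(t)=\sum_\omega\omega^{-a}f_\omega(t).
\]
Note that $f_\omega=0$ if $d_\omega=0$. Apply Cauchy's formula in a disc of radius larger than
one, slit radially outwards from each $\omega$, and use Hankel's integral
\cite[Chapter VI]{FS}. This gives
\begin{equation}\label{exp}
c_j\approx F_a(j),\qquad j\to\infty,\quad j\equiv a \pmod s,
\end{equation}
where $\approx$ denotes an asymptotic expansion to all orders. The remainder estimates are
uniform for $\zeta$ in a small complex neighbourhood of any admissible point. Hence
\eqref{exp} may be differentiated in $\zeta$.

For fractional $\psi$, put
\[
\Omega=\{\omega:d_\omega\ne0\},\qquad d^*=\max_{\omega\in\Omega}d_\omega,\qquad
\beta=1-d^*,\qquad \kappa=\alpha\beta>1 .
\]
Then
\begin{equation}\label{lead}
c_j=j^{-\beta}\big(\varpi_j+o(1)\big),\qquad
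\varpi_j=\frac1{\Gamma(d^*)}\sum_{\omega:\,d_\omega=d^*}b_{\omega,0}\,\omega^{-j}.
\end{equation}
The sequence $\varpi$ is real, $s$-periodic and not identically zero. If $\psi$ is not
fractional, $c_j$ decays geometrically and we put $\kappa=\infty$.

\section{ECF method and asymptotic properties}\label{Sec.3}
\subsection{ECF method}
Suppose that $X_{1-m},\dots,X_n$ are observed. The moving blocks are
\[
Y_t=(X_{t-m},\dots,X_t)'=\sum_{j\ge0}v_jZ_{t-j},\qquad v_j=(c_{j-m},\dots,c_j)' .
\]
Their characteristic function \cite[Theorem 3.1]{NDDS} and its empirical version are
\[
c(r;\psi)=e^{-U(r;\psi)},\qquad U(r;\psi)=\sum_{j\ge0}|r'v_j|^\alpha,\qquad
c_n(r)=\frac1n\sum_{t=1}^ne^{\ii r'Y_t}.
\]
Given a weight measure $G$ on $\R^{m+1}$, the ECF estimator $\widehat\psi_n$ is any measurable
minimizer, over the parameter space $\Psi$, of
\[
I_n(\psi)=\int|c_n(r)-c(r;\psi)|^2\ud G(r).
\]
The first theorem says how large $m$ has to be. Define
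\[
m(\psi)=\begin{cases}1&\text{if }d\ne0,\\ s&\text{if }d=0,\ D\ne0,\\
3N+s&\text{if }d=D=0.\end{cases}
\]

\begin{theorem}\label{ThId}
Let $\psi$ and $\tilde\psi$ be parameters of the model \eqref{model}--\eqref{cond}. Suppose
that $\alpha<2$ and $m\ge m(\psi)$.
\begin{enumerate}
\item[(a)] If $c(r;\tilde\psi)=c(r;\psi)$ for all $r$ near $0$, then $\tilde\alpha=\alpha$ and
$\tilde C=C$.
\item[(b)] If $u=(u_\alpha,u_\zeta)$ satisfies $u'\partial_\psi c(r;\psi)=0$ for all $r$ near
$0$, then $u_\alpha=0$ and $u_\zeta'\partial_\zeta C\equiv0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

\begin{rqm}
The three cases are different.
\begin{itemize}
\item The value $s$ cannot be lowered in general. Take $d=0$, $N=0$ and $m<s$. The coordinates
of $Y_t$ are then independent, and their law depends on $\zeta$ only through
$\sum_j|c_j|^\alpha$. For $\sigma=1$ this is a continuous function of $D$ with a strict
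minimum at $0$. So each small $D\ne0$ gives the same block law as a value of the opposite sign.
\item For $d=D=0$, no block length works for all orders. The filters $1+z^{m+1}/2$ and
$1-z^{m+1}/2$ give the same law of $Y_t$.
\end{itemize}
\end{rqm}

\subsection{Asymptotic properties}
Let $\psi_0$ be the true value. We use the following assumptions.

\begin{assump}\label{A1}
$\Psi$ is a compact set of parameters of the model \eqref{model}--\eqref{cond}, and $\psi_0$
is an interior point. In particular $\alpha_0<2$.
\end{assump}

\begin{assump}\label{A2}
No other point of $\Psi$ has the same pair $(\alpha,C)$ as $\psi_0$, and the components of
$\partial_\zeta C$ at $\psi_0$ are linearly independent functions of $z$.
\end{assump}

\begin{assump}\label{A3}
$G$ is a finite measure whose support contains a neighbourhood of $0$.
\end{assump}

\begin{rqm}
Assumption \ref{A2} only rules out a redundant way of writing the rational factor in
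\eqref{model}. It is necessary for identification and nonsingularity with any block length.
It holds, for example, if the four polynomials have their full degrees, the numerator and
denominator are coprime, and either $p,q<s$ or $P=Q=0$. Indeed, the singularities of $C$ on
the unit circle give $d$ and $D$, and $C(0)=\sigma$. Coprimality then gives the numerator and
denominator, whose coefficients include those of the four polynomials. The same argument
applies to $u_\zeta'\partial_\zeta\log C=0$.
\end{rqm}

In what follows $\alpha,\beta,\kappa,v_j$ and $\varpi$ are evaluated at $\psi_0$. Write
$c=c(\cdot;\psi_0)$ and $\dot c=\partial_\psi c(\cdot;\psi_0)$, and set
\[
\mathcal B=\int\dot c\,\dot c'\ud G,\qquad
\mathcal K(y)=\int\big(\cos(r'y)-c(r)\big)\dot c(r)\ud G(r).
\]
When $\kappa\le2$, let $w_a=(\varpi_{a-m},\dots,\varpi_a)'$ and
\[
\Lambda(r)=\frac{c(r)}s\sum_{a=1}^s|r'w_a|^{1/\beta}\int_0^\infty(1-\cos x^{-\beta})\ud x,
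\qquad \gamma=-\int\dot c\,\Lambda\ud G .
\]

\begin{theorem}\label{ThMain}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and $m\ge m(\psi_0)$. In particular, every
$m\ge1$ is allowed when $d_0\neq0$. Then $\widehat\psi_n\to\psi_0$ almost surely, $\mathcal B$
is positive definite, and the following hold.
\begin{enumerate}
\item[(i)] If $\kappa>2$, the series
$\mathcal A=\sum_{h\in\Z}\operatorname{Cov}(\mathcal K(Y_0),\mathcal K(Y_h))$ converges to a
positive definite matrix, and
\[
\sqrt n\,(\widehat\psi_n-\psi_0)\tod\mathcal N(0,\mathcal B^{-1}\mathcal A\mathcal B^{-1}).
\]
\item[(ii)] If $\kappa=2$, then
$\sqrt{n/\log n}\,(\widehat\psi_n-\psi_0)\tod\xi\,\mathcal B^{-1}\gamma$, where
$\xi\sim\mathcal N(0,C_\alpha)$.
\item[(iii)] If $\kappa<2$, then
$n^{1-1/\kappa}(\widehat\psi_n-\psi_0)\tod\xi\,\mathcal B^{-1}\gamma$, where $\xi$ is the
totally skewed $\kappa$-stable variable with
\[
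\log\E e^{\ii u\xi}=\kappa C_\alpha\int_0^\infty(e^{\ii ux}-1-\ii ux)\,x^{-1-\kappa}\ud x .
\]
\item[(iv)] In (ii) and (iii), $\gamma\ne0$ whenever $\sigma$ is estimated. If $\sigma$ is
fixed and $\mathrm dG=e^{-\tau|r|^2}\mathrm dr$, then $\gamma\ne0$ for all $\tau$ outside a
discrete subset of $(0,\infty)$, and for every $\tau$ such that
\begin{equation}\label{tau}
2\tau\ge(m+1+1/\beta-\alpha)\,\sup_j|v_j|^2 .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

Case (iii) includes every parameter with $d+D>0$ or $D>0$, since then $\kappa<\alpha<2$.

\section{The Monte Carlo designs revisited}\label{Sec.4}
The four models simulated in \cite{NDDS} have $s=4$, $\alpha=1.6$, $d=0.15$, $D=0.20$ and
$\sigma=1$, and the weight is $e^{-|r|^2}$. Here $\beta=0.65$ and $\kappa=1.04$. Assumption
3.3(a) of that paper requires $\sum_j|c_j|^{2(\alpha-1)}<\infty$. It fails in all four models,
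because $2(\alpha-1)\beta=0.78$. Theorem \ref{ThMain} applies to all of them and to every
$m\ge1$, including blocks shorter than one season.

For Model 1, in which $N=0$, the simulations of \cite{NDDS} selected $m=1$. The logarithmic
derivative of \eqref{model} gives
\[
jc_j=\sum_{l=1}^j\big(d+sD\,\mathbf 1_{\{s\mid l\}}\big)c_{j-l}.
\]
By induction $0<c_j\le0.35$ for $j\ge1$, and $c_1=0.15$. Hence $\sup_j|v_j|^2=1.0225$. The
right side of \eqref{tau} is less than $1.99$, so $\gamma\ne0$. Therefore
\[
n^{1/26}(\widehat\psi_n-\psi_0)
\]
converges to a nonzero $1.04$-stable vector carried by a line. The estimator is consistent in
this design, but the $\sqrt n$ normal approximation is false.

\section{Conclusion}\label{Sec.5}
For the stable ARFISMA model, pairs of observations identify the parameters when $d\ne0$, and
blocks of $s+1$ observations do so at every fractional parameter. The ECF estimator is then
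strongly consistent, and its limit law is governed by the single index $\kappa$.

These results do not say that the estimator is efficient. In related models, Whittle and
likelihood methods estimate the filter faster than $\sqrt n$ \cite{KT,ACD}. We have not
determined the rate when $\sigma$ is fixed and $\gamma=0$, nor which particular parameters
with $d=0$ are identified by blocks with $m<m(\psi)$.

\section*{Appendix A: proof of Theorem \ref{ThId}}
Objects attached to $\tilde\psi$ carry a tilde. A dot denotes the derivative in the direction
$u$. Termwise differentiation of $U$ is justified at the start of Appendix B. A \emph{class}
is a residue class modulo $s$. When $v_j\ne0$, we write $\ell_j$ for the line it spans.
Setting some coordinates of $r$ to zero, we may replace $m$ by any smaller value.

\subsection*{Step 1. Reduction to lines}
The function $U$ is positive away from $0$ and homogeneous of degree $\alpha$. So the
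hypothesis of (a) gives $\tilde\alpha=\alpha$ and $\tilde U=U$ everywhere. Also
\[
\dot U(xr)=x^\alpha\big(\dot U(r)+u_\alpha U(r)\log x\big),\qquad x>0 .
\]
So the hypothesis of (b) gives $u_\alpha=0$ and $\dot U=0$ everywhere.

Let $H$ be even, homogeneous of degree $\alpha$ and smooth away from $0$. Choose
$\eta\in C_c^\infty(0,\infty)$ with $\int\eta(x)\ud x/x=1$. Then
$H(y)\eta(|y|)=\int\cos(r'y)h(r)\ud r$ for a Schwartz function $h$ with $\int h=0$. Since
$\alpha<2$, we have $|a|^\alpha=k_\alpha\int_0^\infty(1-\cos ax)x^{-1-\alpha}\ud x$ with
$k_\alpha>0$. Fubini's theorem gives
\[
\int|r'v|^\alpha h(r)\ud r=-k_\alpha H(v).
\]
Thus $\sum_jH(v_j)=\sum_jH(\tilde v_j)$ in (a), and $\sum_j\nabla H(v_j)'\dot v_j=0$ in (b).
We draw three consequences.

First, concentrating $H$ near a line gives, in (a),
\begin{equation}\label{mass}
\sum_{j:\,v_j\in\ell}|v_j|^\alpha=\sum_{j:\,\tilde v_j\in\ell}|\tilde v_j|^\alpha
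\qquad\text{for every line $\ell$ through }0 .
\end{equation}
This is the classical uniqueness of the spectral measure \cite{ST}. We call the common value
the mass of $\ell$.

Second, call $v_j\ne0$ \emph{isolated} if some open double cone around it contains no other
nonzero $v_i$. Take $H$ supported in that cone and equal to
$(\dot v_j'y)(v_j'y)^{\langle\alpha-1\rangle}$ near $\pm v_j$. Then
$\nabla H(v_j)'\dot v_j\ge|v_j|^{2\alpha-2}|\dot v_j|^2$. Hence, in (b),
\begin{equation}\label{iso}
\dot v_j=0\quad\text{whenever $v_j$ is isolated.}
\end{equation}

Third, suppose in (a) that along some class the lines $\ell_j$ are eventually distinct and
$|v_j|\ge j^{-K}$. Then $\tilde\psi$ is fractional. Otherwise all but $M$ lines would have
mass $O(e^{-\varepsilon M})$, whereas for large $M$ this class supplies $M+1$ lines whose
masses exceed a fixed negative power of $M$.

\subsection*{Step 2. Summing the expansions}
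In Steps 2--5, $m=1$ and the parameters considered are fractional. By \eqref{exp},
\[
v_j\approx\mathbf F_a(j)\quad(j\equiv a),\qquad
\mathbf F_a(t)=\big(F_{a-1}(t-1),F_a(t)\big)' .
\]

We use the following facts on Borel summation; see \cite[Chapter 4]{Balser} and
\cite[Chapter 5]{MS}. Put $\arg t=-\pi$ on the negative axis. Let $\mathcal G$ be the set of
functions $t^bg(t)$, $b\in\R$, where $g$ is holomorphic for large $|t|$ in some sector of
opening greater than $\pi$ bisected by the negative axis, and satisfies there
\[
\Big|g(t)-\sum_{k<M}g_kt^{-k}\Big|\le K^{M+1}M!\,|t|^{-M}\qquad\text{for all }M\ge0 .
\]
The set $\mathcal G$ is closed under products, under sums of elements whose exponents $b$
differ by integers, under substitutions $t\mapsto\lambda t+\mu$ with $\lambda>0$, and under
real powers of nonzero elements. The expansions follow the formal operations. By Watson's
uniqueness theorem, an element with zero expansion is zero. Grouping exponents modulo $\Z$
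extends this to finite sums:
\begin{equation}\label{watson}
\text{a finite sum of elements of $\mathcal G$ whose expansion is zero vanishes identically.}
\end{equation}

For $t<0$ we have
\[
\sum_{n\ge0}\frac{c_n\omega^n}{n-t}=\int_0^\infty e^{ty}\,C(\omega e^{-y})\ud y .
\]
The function $y^{d_\omega}C(\omega e^{-y})$ is holomorphic near $0$ and in
$\operatorname{Re}y>0$, with polynomial growth in closed subsectors. Rotating the path of
integration and using Cauchy's estimates in Watson's lemma shows that the integral belongs to
$\mathcal G$. Its expansion is
$\sum_kb_{\omega,k}\Gamma(1+k-d_\omega)(e^{\ii\pi}t)^{d_\omega-k-1}$. By the reflection formula,
\begin{equation}\label{borel}
\frac{1-e^{-2\pi\ii d_\omega}}{2\pi\ii}\sum_{n\ge0}\frac{c_n\omega^n}{t-n}
\quad\text{has the expansion }f_\omega(t).
\end{equation}
Consequently $\mathbf F_a$ is the expansion of the meromorphic function
\begin{equation}\label{S}
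\mathbf S_a(t)=\frac1{2\pi\ii}\sum_{n\ge0}\frac{\chi(n-a)\,v_n}{t-n},\qquad
\chi(l)=\sum_\omega\big(1-e^{-2\pi\ii d_\omega}\big)\omega^l .
\end{equation}
We write $S_a$ for its second component. We have $\operatorname{Re}\chi(0)>0$, and
$\chi(l)=e^{-2\pi\ii D}-e^{-2\pi\ii(d+D)}$ when $s\nmid l$. Since $|d|<1$,
\begin{equation}\label{chi}
\text{$\chi$ never vanishes if $d\ne0$;}\qquad
\text{if $d=0$, then $\chi(l)\ne0$ exactly when $s\mid l$.}
\end{equation}

Here is the main use of \eqref{S}. Let $T(t)=\lambda t+\mu$ with $\lambda>0$. Suppose that
$\ell_j=\tilde\ell_{T(j)}$ for infinitely many $j\equiv a$ with $T(j)\equiv\tilde a$. Then the
formal series $\det(\mathbf F_a,\tilde{\mathbf F}_{\tilde a}\circ T)$ is zero. By
\eqref{watson}, $\det(\mathbf S_a,\tilde{\mathbf S}_{\tilde a}\circ T)\equiv0$. The coefficient
of $(t-n)^{-2}$ in this identity shows that
\begin{equation}\label{prop}
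\ell_n=\tilde\ell_{T(n)}\quad\text{at every common pole $n$ of $\mathbf S_a$ and }
\tilde{\mathbf S}_{\tilde a}\circ T .
\end{equation}

\subsection*{Step 3. Coincidences between lines}
Call a class $a$ \emph{moving} if the two components of $\mathbf F_a$ are linearly
independent. If $x'\mathbf F_a=0$ with $x\in\R^2\setminus\{0\}$, then \eqref{watson} gives
$\chi(n-a)\,x'v_n=0$ for all $n$. So the vectors of a non-moving class lie on one line. Since
$v_0$ and $v_1$ are independent, \eqref{chi} shows that all classes are moving when $d\ne0$.
In that case $c_j\ne0$ for all large $j$.

Along a moving class, the angle $\vartheta_j=\arctan(c_j/c_{j-1})$ has a complete expansion
\[
\vartheta_j\approx\vartheta_\infty+A\,j^{-\nu}+\cdots,\qquad A\ne0,\quad\nu>0,
\]
in real powers whose exponents decrease to $-\infty$. We call $\nu$ the \emph{order} of the
class. We have $\vartheta_{j+s}-\vartheta_j\sim-\nu sA\,j^{-\nu-1}$. So the lines of the class
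are eventually distinct, and they converge to a limit line.

\begin{lemma}\label{L1}
Let $a$ and $\tilde a$ be moving classes of $\psi$ and $\tilde\psi$, with orders
$\nu\le\tilde\nu$. Let $J$ be the set of $j\equiv a$ such that $\ell_j=\tilde\ell_{i(j)}$ for
some $i(j)\equiv\tilde a$. If $J$ has positive upper density, then $\nu=\tilde\nu$, and
$i(j)=\lambda j+\mu$ for all large $j\in J$, with $\lambda>0$ rational.
\end{lemma}
\begin{proof}
For large $j\in J$ the map $j\mapsto i(j)$ is well defined and injective. Equality of the
angles gives $i(j)\sim\lambda j^{\nu/\tilde\nu}$ for some $\lambda>0$. Injectivity and positive
upper density force $\nu=\tilde\nu$. Reverting the expansion of $\tilde\vartheta_i$ by
successive substitution gives
\[
i(j)\approx\lambda j+\sum_k\lambda_kj^{e_k}\quad(j\in J),\qquad 1>e_1>e_2>\cdots\to-\infty .
\]
There is $h\ge1$ such that $j$ and $j+h$ both lie in $J$ infinitely often. Along these $j$,
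the integer $i(j+h)-i(j)$ tends to $\lambda h$, so it eventually equals $\lambda h$. If some
$\lambda_ke_k$ were nonzero, the first such term would give
$i(j+h)-i(j)-\lambda h\sim\lambda_ke_kh\,j^{e_k-1}\ne0$. Hence $i(j)-\lambda j$ converges
along $J$. It lies in $h^{-1}\Z$, so it is eventually constant.
\end{proof}

\begin{lemma}\label{L2}
Let $d\ne0$, and let $a$ be a class of $\psi$ of smallest order. Then $v_j$ is isolated for
all $j\equiv a$ outside a set of density zero.
\end{lemma}
\begin{proof}
The lines accumulate only at finitely many limit lines, and $\ell_j$ differs from these for
large $j$. So it suffices to show that $\ell_j$ is shared with another class only on a set of
density zero.

Suppose not. Lemma \ref{L1}, with $\tilde\psi=\psi$, gives a map $T(t)=\lambda t+\mu$ other
than the identity to which \eqref{prop} applies. By \eqref{chi}, every large integer is a pole
of every $\mathbf S_l$. Hence $\ell_n=\ell_{T(n)}$ for \emph{every} large integer $n$ such
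that $T(n)$ is an integer.

Write $\lambda=x/y$ in lowest terms. Then $T(n)\in\Z$ exactly when $n$ lies in one residue
class modulo $y$. For each $L$ there is a progression $n_L+y^L\Z$ on which the iterates
$T(n),\dots,T^L(n)$ are all integers. This follows by induction, because
$T^L(n_L+y^Lk)=T^L(n_L)+x^Lk$ takes every residue modulo $y$ as $k$ varies.

Take $L=s$ and $n$ large in this progression. Then $n,T(n),\dots,T^s(n)$ are $s+1$ distinct
large indices with the same line. Two of them belong to the same class, which is impossible.
\end{proof}

\subsection*{Step 4. The case $d\ne0$: part (b), and part (a) when $\tilde d\ne0$}
We use the following observation twice. Suppose that a sequence $(x_n)$ satisfies
$(x_{n-1},x_n)'=\varrho_nv_n$ for all $n\ge0$, with $\varrho$ periodic. Then
$\varrho_nc_n=\varrho_{n+1}c_n$. Since $c_n\ne0$ for large $n$, the sequence $\varrho$ is
constant.

\medskip\noindent$\bullet$ {\bf Part (b).}
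By Lemma \ref{L2} and \eqref{iso}, $\dot v_j=0$ for infinitely many $j$ in some class $a$.
Hence $\dot{\mathbf F}_a=0$. The estimates behind \eqref{borel} are uniform in a complex
neighbourhood of $\zeta$, so they may be differentiated. Each component of $\dot{\mathbf S}_a$
is therefore of the form $g_1+g_2\log t$, where $g_1,g_2$ are finite sums of elements of
$\mathcal G$. Both have zero expansion, and \eqref{watson} gives $\dot{\mathbf S}_a=0$. Taking
residues,
\[
\dot v_n=-\frac{\dot\chi(n-a)}{\chi(n-a)}\,v_n\qquad(n\ge0).
\]
By the observation the factor is constant. It vanishes for some $n$, so $\dot C=0$.

\medskip\noindent$\bullet$ {\bf Part (a).}
By Step 1, $\tilde\psi$ is fractional. Suppose that $\tilde d\ne0$. Choose a class of smallest
order among those of both parameters. By symmetry we may take it to be a class $a$ of $\psi$.
By \eqref{mass}, all its lines are lines of $\tilde\psi$. So Lemma \ref{L1} applies to $a$ and
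some class $\tilde a$, which has the same order, and gives an affine map $T$.

Apply Lemma \ref{L2} to both parameters. For infinitely many $j\equiv a$, the vectors $v_j$
and $\tilde v_{T(j)}$ are parallel and both isolated. By \eqref{mass},
$\tilde v_{T(j)}=\epsilon v_j$ infinitely often, for a fixed sign $\epsilon$. By
\eqref{watson},
\[
\tilde{\mathbf S}_{\tilde a}\circ T=\epsilon\,\mathbf S_a .
\]
The poles of $\mathbf S_a$ form a set of integers which has least element $0$ and contains all
large integers. The same holds for $\tilde{\mathbf S}_{\tilde a}$. Hence $T$ is the identity.
Comparing residues gives $\tilde v_n=\varrho_nv_n$ with $\varrho$ periodic. By the
observation, $\tilde C=\epsilon C$. Finally $\epsilon=1$, because $\sigma,\tilde\sigma>0$.

\subsection*{Step 5. The case $d\ne0$: exclusion of $\tilde d=0$}
Suppose in (a) that $\tilde d=0\ne\tilde D$, so that $s\ge2$. All exponents in the series
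$\tilde F_l$ lie in $\tilde D+\Z$. Hence the moving classes of $\tilde\psi$ have integer
orders. Its other classes contribute finitely many lines.

\medskip\noindent$\bullet$ {\bf One of $D$ and $d+D$ is zero.}
If not, \eqref{exp} gives
\[
v_j=A\,j^{d+D-1}(1,1)'+j^{D-1}(b_{j-1},b_j)'+O(j^{-\beta-1}),
\]
where $A\ne0$ and $(b_j)$ is periodic and not constant. A class with $b_a\ne b_{a-1}$ then has
order $|d|<1$. By Lemma \ref{L1}, its lines cannot all be lines of $\tilde\psi$. This
contradicts \eqref{mass}. It follows that $d_\omega=d^*$ for all $\omega\in\Omega$, and that
every $S_a$ belongs to $\mathcal G$.

\medskip\noindent$\bullet$ {\bf The set $\Omega$ has one element.}
Let $a$ be a class of $\psi$ of smallest order. No class of $\tilde\psi$ has smaller order, by
\eqref{mass} and Lemma \ref{L1} with the roles exchanged. By Lemmas \ref{L1} and \ref{L2},
there are a set $L$ of classes of $\tilde\psi$ and affine maps $T_l$, $l\in L$, with the
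following property. For infinitely many $j\equiv a$, the vector $v_j$ is isolated, and the
nonzero $\tilde v_i$ on $\ell_j$ are exactly those with $i=T_l(j)\equiv l$, $l\in L$. For
these $j$, \eqref{mass} gives
\begin{equation}\label{sum}
|c_j|^\alpha=\sum_{l\in L}|\tilde c_{T_l(j)}|^\alpha .
\end{equation}
Hence $(\pm F_a)^\alpha=\sum_l(\pm\tilde F_l\circ T_l)^\alpha$ as formal series, where the
signs make the leading coefficients positive. By \eqref{watson}, the same identity holds for
suitable branches of the powers of $S_a$ and $\tilde S_l\circ T_l$. Continue it analytically
along paths avoiding zeros and poles, and take moduli. Away from the poles we obtain
\begin{equation}\label{ineq}
|S_a(t)|^\alpha\le\sum_{l\in L}|\tilde S_l(T_l(t))|^\alpha,\qquad t\in\mathbb C .
\end{equation}

Every large integer $n$ is a pole of $S_a$, and so of some $\tilde S_l\circ T_l$. For that
$l$, \eqref{chi} gives $T_l(n)\equiv l$, and \eqref{prop} gives $\ell_n=\tilde\ell_{T_l(n)}$.
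All classes in $L$ have the same limit line as $a$. Thus the whole sequence $\ell_n$ converges.

The nonzero vectors $(\varpi_{n-1},\varpi_n)$ are therefore parallel. No $\varpi_n$ vanishes,
since otherwise both coordinate axes would occur among them. Hence
$\varpi_n=\epsilon^n\varpi_0$ with $\epsilon=\pm1$, and \eqref{lead} gives
$\Omega=\{\epsilon\}$.

\medskip\noindent$\bullet$ {\bf A contradiction from the total mass.}
Now $c_j/c_{j-1}\approx\epsilon(1-\beta/j+\cdots)$ along all integers, in integer powers of
$j$. So all classes of $\psi$ have order one, and all the lines $\ell_j$ are eventually
distinct.

Let $l$ be a class of $\tilde\psi$ of order one. For large $i\equiv l$ we have
$\tilde\ell_i=\ell_{j(i)}$. Comparing the two expansions of the slope gives
$j(i)=A_1i+A_2+o(1)$ with $A_1>0$. So $j(i+s)-j(i)$ is eventually equal to an integer
$N_l\ge1$. Thus, up to finitely many exceptions, the class $l$ covers the lines $\ell_j$ with
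$j$ in one residue class modulo $N_l$. The inverse of $j(\cdot)$ is an affine map $T_l$ of
slope $s/N_l$. By Lemma \ref{L1}, the classes of higher order cover only a set of indices $j$
of density zero.

Fix any $n\ge0$, and let $M$ be a common multiple of $s$ and the $N_l$. Let $L$ be the set of
classes of order one which cover the progression $n-1+M\Z$. Then \eqref{sum} holds for
infinitely many $j$ in this progression. Hence \eqref{ineq} holds with this $L$ and $a=n-1$.

The leading exponents in \eqref{sum} show that $\tilde D-d^*\in\Z$, so $\tilde D=d^*$. It
follows that $|\tilde\chi(0)|=s|\chi(1)|$. The poles of $\tilde S_l\circ T_l$ lie in
$n-1+N_l\Z$. So $n$ can be one of them only if $N_l=1$, and then $T_l$ has slope $s$.
Multiplying \eqref{ineq} by $|t-n|^\alpha$ and letting $t\to n$ gives
\[
|c_n|^\alpha\le\sum_{l:\,N_l=1}|\tilde c_{T_l(n)}|^\alpha,\qquad T_l(n)\equiv l .
\]
Sum this over $n\ge0$. Since $U=\tilde U$, we have
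$\sum_n|c_n|^\alpha=\sum_i|\tilde c_i|^\alpha$. Hence $\tilde c$ vanishes outside the classes
of order one.

In particular, every class $l$ with $\tilde\varpi_l\ne0$ has limit slope $\epsilon$, so that
$\tilde\varpi_{l-1}=\epsilon\tilde\varpi_l$. It follows that
$\tilde\varpi_l=\epsilon^l\tilde\varpi_0$ for all $l$. But by \eqref{lead}, $\tilde\varpi$ has
$s\ge2$ nonzero Fourier coefficients. This contradiction completes the case $d\ne0$.

\subsection*{Step 6. The case $d=0\ne D$}
Take $m=s$. All Fourier coefficients of $\varpi$ are nonzero, so the vectors
$(\varpi_{a-s},\dots,\varpi_a)$, $1\le a\le s$, are linearly independent. Different classes
therefore have different limit lines. Fix $a$ with $\varpi_a\ne0$. Along this class,
$c_j/c_{j-s}\approx1-s\beta/j+\cdots$ is eventually strictly increasing, and $|c_j|$ is
eventually strictly decreasing. Hence $v_j$ is isolated for all large $j\equiv a$.

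In (b), \eqref{iso} now gives $\dot c_j=0$ for all large $j$, so $\dot C$ is a polynomial. Its
expansion at $z=1$ contains only the terms $(1-z)^{k-D}$ and $(1-z)^{k-D}\log(1-z)$, with $k$
an integer. Since $D\notin\Z$, we get $\dot C=0$.

In (a), $\tilde\psi$ is fractional by Step 1. Also $\tilde d=0$, by the case already proved
applied to $\tilde\psi$. The lines $\ell_j$ with large $j\equiv a$ must come from the unique
class $\tilde a$ of $\tilde\psi$ with the same limit line, and $\tilde\varpi_{\tilde a}\ne0$.
The vectors of that class are eventually isolated too. So $\tilde v_{i(j)}=\epsilon_jv_j$, with
$i(j)\equiv\tilde a$ and $\epsilon_j=\pm1$.

The number $c_j$ is the last coordinate of $v_j$ and the first of $v_{j+s}$. Thus
\[
\tilde c_{i(j)}=\epsilon_jc_j,\qquad \tilde c_{i(j+s)-s}=\epsilon_{j+s}c_j .
\]
Strict monotonicity gives $i(j+s)=i(j)+s$ and $\epsilon_{j+s}=\epsilon_j$. Hence
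$\tilde C-\epsilon z^hC$ is a Laurent polynomial, for some integer $h$ and sign $\epsilon$. Its
expansion at $z=1$ contains only non-integer powers, so it is zero. The behaviour at $z=0$
gives $h=0$ and $\epsilon=1$.

\subsection*{Step 7. The case $d=D=0$}
Write $C=\sigma R_1/R_2$, where $R_1$ and $R_2$ are the numerator and denominator in
\eqref{model}. For $j\le m$, the vector $v_j$ begins with exactly $m-j$ zeros. For $j>m$, it
lies in the subspace of vectors $(y_0,\dots,y_m)$ which satisfy the autoregressive recursion
of $R_2$ at positions $N,\dots,m$. A vector in this subspace which begins with $N$ zeros is
zero. Therefore
\[
v_{m-N}=(0,\dots,0,c_0,\dots,c_{m-N})'
\]
is isolated, and it is the only nonzero $v_j$ which begins with exactly $N$ zeros.

In (a), $\tilde\psi$ is not fractional, by the previous cases applied to $\tilde\psi$. So
\eqref{mass} gives $\tilde v_{m-N}=v_{m-N}$, that is, $C-\tilde C=O(z^{m-N+1})$. The numerator
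of $C-\tilde C$ has degree at most $N\le m-N$. Hence $C=\tilde C$.

In (b), \eqref{iso} gives $\dot C/C=O(z^{m-N+1})$. The $z$-derivative of $\dot C/C$ is a
rational function with denominator $(1-z^s)R_1^2R_2^2$ and numerator of degree less than
$2N+s\le m-N$. It is $O(z^{m-N})$, so it vanishes. Hence $\dot C=0$.
\hfill$\blacksquare$

\section*{Appendix B: proof of Theorem \ref{ThMain}}
Write $a_j=r'v_j$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(G)$, and
$\|\cdot\|_2$ to $L^2(\mathbb P)$. Constants do not depend on $r$.

\subsection*{Step 1. Consistency and linearization}
By \eqref{cond} and \eqref{exp}, every admissible parameter has a neighbourhood on which
\[
|v_j|+|\partial_\zeta v_j|\le K(1+j)^{-b},\qquad \inf\alpha b>1,
\]
for some $b$. Since $\alpha>1$, the series $U$ can be differentiated once in $\psi$ term by
term. The derivative is continuous, and $|\partial_\psi U|\le K(1+|r|^3)$. The vectors
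$v_0,\dots,v_m$ form a basis, so locally uniformly in $\psi$,
\begin{equation}\label{low}
U(r;\psi)\ge\sum_{j\le m}|a_j|^\alpha\ge\varepsilon|r|^\alpha .
\end{equation}
Hence $\partial_\psi c$ is bounded, and $\psi\mapsto c(\cdot;\psi)$ is a $\mathcal C^1$ map
into $L^2(G)$.

By Theorem \ref{ThId} and Assumptions \ref{A2} and \ref{A3}, $\|c(\cdot;\psi)-c\|$ vanishes
only at $\psi_0$, and $\mathcal B$ is positive definite.

Put $\Delta_n=\operatorname{Re}c_n-c$. The imaginary part of $c_n$ adds to $I_n$ a term free
of $\psi$. So $\|c(\cdot;\widehat\psi_n)-c\|\le2\|\Delta_n\|$. The ergodic theorem, Fubini's
theorem and bounded convergence give $\|\Delta_n\|\to0$ almost surely. Compactness then gives
$\widehat\psi_n\to\psi_0$ almost surely. For large $n$ the estimator is an interior point, and
\[
\big\langle\partial_\psi c(\cdot;\widehat\psi_n),\
\Delta_n+c-c(\cdot;\widehat\psi_n)\big\rangle=0 .
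\]
It follows that, almost surely,
\begin{equation}\label{lin}
\widehat\psi_n-\psi_0=\mathcal B^{-1}\langle\dot c,\Delta_n\rangle+o(\|\Delta_n\|).
\end{equation}

\subsection*{Step 2. Proof of (i)}
Let $\mathcal F_k=\sigma(Z_i,\,i\le k)$ and
$\mathcal P=\E[\,\cdot\,|\mathcal F_0]-\E[\,\cdot\,|\mathcal F_{-1}]$. We use Hannan's theorem
\cite{Hannan,Wu} in the following form. Let $V_t=V(Z_t,Z_{t-1},\dots)$ be centred and square
integrable, with $\Sigma=\sum_{j\ge0}\|\mathcal PV_j\|_2<\infty$. Then
$\|\sum_{t=1}^nV_t\|_2\le\Sigma\sqrt n$, and $n^{-1/2}\sum_{t=1}^nV_t$ is asymptotically normal
with covariance $\sum_h\operatorname{Cov}(V_0,V_h)=\E\mathcal D\mathcal D'$, where
$\mathcal D=\sum_{j\ge0}\mathcal PV_j$.

By independence and \eqref{low},
\[
\|\mathcal Pe^{\ii r'Y_j}\|_2
=e^{-\sum_{i<j}|a_i|^\alpha}\big(1-e^{-2|a_j|^\alpha}\big)^{1/2}\le K(1+j)^{-\kappa/2},
\]
with a geometric bound when $\kappa=\infty$. This is summable. Hence $\E\|\Delta_n\|^2=O(1/n)$,
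and Hannan's theorem applies to $V_t=\mathcal K(Y_t)$. With \eqref{lin}, this gives the normal
limit.

It remains to show that $\mathcal A$ is positive definite. Suppose that $u'\mathcal Au=0$, so
that $u'\mathcal D=0$. Put $\mathrm d\mu=u'\dot c\ud G$. For every square integrable $W$ with
$\mathcal PW=W$,
\begin{equation}\label{orth}
0=\E[u'\mathcal D\,W]=\sum_{j\ge0}\int\E[\cos(r'Y_j)W]\ud\mu(r).
\end{equation}
Let $Q_l(r)=\sum_ja_ja_{j+l}^{\langle\alpha-1\rangle}$. We make three choices of $W$.
\begin{itemize}
\item $W=\partial_\alpha\log f(Z_0)$ gives $\int c\,\partial_\alpha U\ud\mu=0$.
\item $W=1+Z_0\,\partial_z\log f(Z_0)$ gives $\int c\,Q_0\ud\mu=0$.
\item $W=\partial_z\log f(Z_0)\,Z_{-l}\mathbf 1_{\{|Z_{-l}|\le M\}}$, with $l\ge1$ and
$M\to\infty$, gives $\int c\,Q_l\ud\mu=0$.
\end{itemize}
For the last choice we used
\[
\E[e^{\ii aZ}\partial_z\log f(Z)]=-\ii a\,e^{-|a|^\alpha},\qquad
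\E[e^{\ii aZ}Z]=\ii\alpha\,a^{\langle\alpha-1\rangle}e^{-|a|^\alpha}.
\]
The limit in $M$ is justified as follows. By \eqref{tail},
$\E|Z\sin aZ|\le K|a|^{\alpha-1}$. With \eqref{low}, the $j$-th integrand in \eqref{orth} is
therefore at most $K(1+j)^{-\alpha b}$ in absolute value, uniformly in $M$.

Write $u_\zeta'\partial_\zeta\log C(z)=\sum_{l\ge0}h_lz^l$, where $h_l=O(1/l)$. Then
$u_\zeta'\partial_\zeta U=\alpha\sum_lh_lQ_l$. The double series converges absolutely, because
$\sum_j|a_j||a_{j+l}|^{\alpha-1}\le K|r|^\alpha(1+l)^{-\varepsilon}$. We conclude that
$u'\mathcal Bu=\int u'\dot c\ud\mu=0$, and so $u=0$.

\subsection*{Step 3. Proof of (ii) and (iii)}
Let $b_n=n^{1/\kappa}$ if $\kappa<2$, and $b_n=\sqrt{n\log n}$ if $\kappa=2$. By \eqref{lead},
$|a_j|\le K|r|(1+j)^{-\beta}$.

\medskip\noindent$\bullet$ {\bf Projection on single innovations.}
Put
\[
L_j(z)=\E[e^{\ii r'Y_j}\,|\,Z_0=z]-c(r)=c(r)\big(e^{|a_j|^\alpha+\ii a_jz}-1\big),\qquad
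V_t=e^{\ii r'Y_t}-c(r)-\sum_{j\ge0}L_j(Z_{t-j}).
\]
The variable $V_t$ is orthogonal to every square integrable function of one innovation, and
$\|V_t\|_2\le1$. For $h\ge2$, let
$\delta_j=|a_j|^\alpha+|a_{j+h}|^\alpha-|a_j-a_{j+h}|^\alpha$ and $\delta=\sum_j|\delta_j|$. By
independence,
\[
|\E V_0\overline{V_h}|
=c(r)^2\Big|e^{\sum_j\delta_j}-1-\sum_j(e^{\delta_j}-1)\Big|\le c(r)^2\delta^2e^\delta .
\]
We have $|\delta_j|\le2|a_ja_{j+h}|^{\alpha/2}$, which is the Cauchy--Schwarz inequality for
fractional Brownian motion of index $\alpha/2$. So $\delta\le K|r|^\alpha h^{1-\kappa}\log h$.
For $h$ beyond a constant, \eqref{low} gives $\delta\le U$, and then
$|\E V_0\overline{V_h}|\le Kh^{2-2\kappa}\log^2h$. Therefore
\[
\E\Big\|\sum_{t=1}^nV_t\Big\|^2\le Kn\Big(1+\sum_{h=2}^nh^{2-2\kappa}\log^2h\Big)=o(b_n^2).
\]
For $\kappa<2$ the last step uses $\max(1,4-2\kappa)<2/\kappa$. For $\kappa=2$ the sum is
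bounded.

\medskip\noindent$\bullet$ {\bf Reduction to an i.i.d.\ sum.}
Let $\lambda_j=\operatorname{Re}L_j$. Then $|\lambda_j|\le2$, and for $j>m$, \eqref{low} gives
\begin{equation}\label{lam}
|\lambda_j(z)|\le e^{-\varepsilon|r|^\alpha}\big|\cos(a_jz)-e^{-|a_j|^\alpha}\big|
\le K\big(\min(1,z^2j^{-2\beta})+j^{-\kappa}\big).
\end{equation}
By \eqref{tail}, $\E\|\lambda_j(Z)\|\le K(1+j)^{-\kappa}$. Put $\eta=\sum_j\lambda_j$. For each
$j$, the sums $\sum_{t=1}^n\lambda_j(Z_{t-j})$ and $\sum_{t=1}^n\lambda_j(Z_t)$ differ by at
most $2\min(j,n)$ terms. Also
\[
\sum_j\min(j,n)(1+j)^{-\kappa}=O(n^{2-\kappa}\log n)=o(b_n).
\]
Thus, in $L^2(G)$,
\begin{equation}\label{iid}
n\Delta_n=\sum_{t=1}^n\eta(Z_t)+o_P(b_n).
\end{equation}

\medskip\noindent$\bullet$ {\bf Growth of $\eta$.}
For fixed $r$ we have $\eta(z)=-c(r)\sum_j(1-\cos a_jz)+O(1)$. Split the sum into classes, put
$j=|z|^{1/\beta}x$, and use \eqref{lead}. The resulting Riemann sums are dominated by a
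multiple of $\min(1,x^{-2\beta})$, which is integrable since $\beta>1/2$. Hence, as
$|z|\to\infty$,
\[
|z|^{-1/\beta}\eta(z)\longrightarrow
-\frac{c(r)}s\sum_{a=1}^s\int_0^\infty\big(1-\cos(r'w_a\,x^{-\beta})\big)\ud x=-\Lambda(r).
\]
By \eqref{lam}, $|\eta(z)|\le K(1+|z|^{1/\beta})$, so the convergence also holds in $L^2(G)$.

Put $W_t=|Z_t|^{1/\beta}$ and write $\eta(Z_t)=-\Lambda\,(W_t-\E W_t)+R(Z_t)$. Then $R(Z)$ is
centred, and $\|R(z)\|$ is locally bounded and $o(|z|^{1/\beta})$. By \eqref{tail},
$\mathbb P(W_0>x)\sim C_\alpha x^{-\kappa}$. So for each fixed $M$,
\[
n\,\E\big[\|R(Z_0)\|^2;\,W_0\le Mb_n\big]=o(b_n^2),\qquad
n\,\E\big[\|R(Z_0)\|;\,W_0>Mb_n\big]=o(b_n),
\]
while $n\,\mathbb P(W_0>Mb_n)\le KM^{-\kappa}$. Truncating, applying Chebyshev's inequality
and letting $M\to\infty$ gives $\|\sum_{t\le n}R(Z_t)\|=o_P(b_n)$.

The classical limit theorems for i.i.d.\ variables \cite[Section XVII.5]{Feller} give
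$b_n^{-1}\sum_{t\le n}(W_t-\E W_t)\tod\xi$. For $\kappa=2$, the variance of $\xi$ comes from
$\E[W_0^2;W_0\le b_n]\sim C_\alpha\log n$. By \eqref{iid}, $(n/b_n)\Delta_n\tod-\xi\Lambda$ in
$L^2(G)$. Parts (ii) and (iii) now follow from \eqref{lin}.

\subsection*{Step 4. Proof of (iv)}
We have $\gamma=\int\partial_\psi U\,c\,\Lambda\ud G$. The function $\Lambda$ is continuous,
nonnegative, and positive outside a proper subspace. If $\sigma$ is estimated, then
$\partial_\sigma U=\alpha U/\sigma$, and the corresponding component of $\gamma$ is positive.

Now let $\mathrm dG=e^{-\tau|r|^2}\mathrm dr$, and consider the component $\gamma_\alpha$. Put
$\rho=|r|$, $x=\max_j|a_j|$ and $\bar v=\sup_j|v_j|$. Then
\[
\partial_\alpha U\le U\log x,\qquad U\ge x^\alpha,\qquad \rho\ge x/\bar v .
\]
Along a fixed ray, let $\mathrm E_*$ denote the mean under the probability density
proportional to $\rho^{\alpha+1/\beta+m}e^{-2U-\tau\rho^2}$ on $(0,\infty)$. By polar
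coordinates, $\gamma_\alpha<0$ if $\mathrm E_*\log x<0$ on every ray. Integration by parts gives
\[
\mathrm E_*[2\alpha U+2\tau\rho^2]=\alpha+1/\beta+m+1 .
\]
If $\mathrm E_*\log x\ge0$, Jensen's inequality makes the left side strictly larger than
$2\alpha+2\tau/\bar v^2$. This contradicts \eqref{tau}. So $\gamma_\alpha<0$ under
\eqref{tau}. Finally, $\gamma_\alpha$ is a real analytic function of $\tau>0$ which is negative
for large $\tau$, so its zeros are isolated.
\hfill$\blacksquare$

\end{document}
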